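# The Non-Elementary Cost of Keeping Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giacobazzi and Ranzato proposed two ways of improving counterexample-guided abstraction refinement (CEGAR): simplifying abstractions without creating spurious paths, which they call keeping examples, and placing the irrelevant states of a split with care. We determine the worst-case limits of both. For layered systems of depth $n$ with a fixed number $c\ge 10$ of initial blocks per layer, the smallest refinement without spurious paths has, in the worst case, the size of a tower of exponentials of height $\lfloor n/2\rfloor$. If the choice among shortest counterexamples is adversarial, CEGAR can need a tower of refinements to prove one safety property of a finite acyclic system. This holds for every splitting heuristic and every interleaving of example-keeping simplifications. On a closely related system, one application of the correctness kernel reduces such a tower to a single refinement. A different kernel, which only has to keep the shortest counterexamples, limits the refinements on counterexamples of length at most $\ell$ to $\ell(\ell-1)/2$, for every system and heuristic. Finally, placing irrelevant states so as to remove all spurious paths optimally is PSPACE-hard for explicit finite systems, and can require non-hyperarithmetical sets for computable ones.

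## 1 Introduction

The CEGAR loop of Clarke et al. [3] approximates a transition system by a partition of its states. When an abstract counterexample is spurious, the loop finds the block where the concrete simulation stops and splits it. The dead-end states, which the simulation reaches, must be separated from the bad states, which can take the next step. The other states of the block are called irrelevant and may go to either side.

Giacobazzi and Ranzato [4] studied the opposite operation. A merge of blocks *keeps examples* when each spurious path of the result comes from a spurious path that was already there. Their correctness kernel gives one such merge, and it led them to a heuristic for irrelevant states. Their stated ideal was the simplest abstraction with unchanged behavior, and they left open the precise relationship between example-guided simplification and CEGAR. This paper asks how small that simplest abstraction is, and how much simplification and good splitting can save.

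A small system shows the main obstacle. Take sources $a_1,a_2$ and sinks $b_1,b_2$, each in its own block, and a middle block $B=[00,01,10,11]$. Let $a_i\to y$ when the $i$-th bit of $y$ is $1$, and $y\to b_i$ when it is $0$. The path $\langle[a_1],B,[b_1]\rangle$ is spurious. Its dead-end states are $10,11$ and its bad states are $00,01$, so a heuristic has nothing to decide. The same happens for the second bit. With $m$ sources and $m$ sinks, the middle block must be cut into $2^m$ pieces.

We show that this step can be iterated, with the pieces of each layer acting as sources and sinks for the adjacent layers. Every two further layers then cost one more exponential. A matching upper bound shows that, for layered systems of depth $n$, the worst-case tower height is exactly $\lfloor n/2\rfloor$ (Theorem 3.3). This bound concerns the abstraction itself, whatever algorithm builds it.

Our main result transfers the bound to the verification of one safety property (Theorem 4.1). There are finite acyclic systems with $O(h)$ initial blocks on which CEGAR performs a number of splits that is a tower of height $h$, all on counterexamples of length $2h+2$. The heuristic may know the whole system, and any example-keeping simplification is allowed between splits. The model checker always returns a shortest counterexample, but breaks ties adversarially.

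Simplification can nevertheless achieve what no heuristic can. On a variant of these systems, the correctness kernel turns the tower into one split (Corollary 4.2). A general guarantee is obtained by keeping only the *shortest* examples. If blocks at equal abstract distances from the initial and error states are merged, then $\ell(\ell-1)/2$ splits suffice for all counterexamples of length at most $\ell$, whatever the heuristic (Theorem 5.2). Thus, in the worst case, the gap between keeping all examples and keeping the shortest ones is non-elementary.

We also show that optimal heuristics for removing all spurious paths are out of computational reach (Theorem 6.2), and we draw consequences for disjunctive abstract domains and predicate abstraction.

## 2 Exact Abstractions

### 2.1 Background

We write $\exp_0(x)\triangleq x$ and $\exp_{h+1}(x)\triangleq 2^{\exp_h(x)}$.

**Abstract Domains.** An abstract domain of $\wp(V)$ is a family $A\subseteq\wp(V)$ closed under intersections. Its closure operator $\mu$ maps a set to its least superset in $A$. The domain is *disjunctive* when it is also closed under unions. The best correct approximation (b.c.a.) of a function $f$ from a domain $A$ to a domain $A'$ is the restriction of $\mu'\circ f$ to $A$.

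**Abstract Transition Systems.** Let $\langle\Sigma,\to\rangle$ be a transition system, possibly infinite, with successor and predecessor transformers $\mathrm{post}$ and $\mathrm{pre}$. Partitions always have finitely many blocks. We write $P(s)$ for the block of $s$, and $Q\preceq P$ when $Q$ refines $P$.

An *abstract path* of length $n$ is a sequence of blocks $\langle B_0,\dots,B_n\rangle$ such that, for each $i<n$, some transition leads from $B_i$ to $B_{i+1}$. It is *real* if there is a concrete path $s_0\to\dots\to s_n$ with $s_i\in B_i$, and *spurious* otherwise. A partition with no spurious path is called *exact*.

**Simplifications.** Let $P\preceq P'$. A path of $P$ is abstracted to a path of $P'$ block by block. Following [4], $P'$ *keeps the examples* of $P$ if every spurious path of $P'$ is the abstraction of a spurious path of $P$. A real path of $P'$ is always the abstraction of a path of $P$, so in this case every path of $P'$ is one.

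The correctness kernel of $P$ induces the partition $P_{\mathcal K}$ that merges blocks having the same abstract predecessors and the same abstract successors. It keeps the examples of $P$ [4, Sections 4 and 5].

**CEGAR.** For a spurious path $\langle B_0,\dots,B_n\rangle$, put $S_0\triangleq B_0$ and $S_{i+1}\triangleq\mathrm{post}(S_i)\cap B_{i+1}$. The path *fails* at the least $k$ with $S_{k+1}=\varnothing$. Note that $1\le k\le n-1$. The *dead-end* states are those in $S_k$, the *bad* states are those in $B_k\cap\mathrm{pre}(B_{k+1})$, and the rest of $B_k$ is *irrelevant*.

A *split* replaces $B_k$ by two blocks, one containing the dead-end states and the other the bad states. A *heuristic* is any rule for placing the irrelevant states. It may depend on the whole system and on the history, and it need not be computable. The *basic* heuristic puts all irrelevant states with the bad ones.

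We consider two loops.

- The *exactness loop* splits along arbitrary spurious paths until the partition is exact. This is the goal by which heuristics are compared in [4].
- The *verification loop* is given disjoint sets $I$ and $E$ of initial and error states, both unions of blocks. A *counterexample* is an abstract path from $I$ to $E$. At each iteration a model checker returns a shortest counterexample. The loop stops if there is none or if the returned one is real, and splits otherwise.

### 2.2 The Problem

In a finite system, the exact partitions are precisely those that keep the examples of the partition into singletons. Hence the smallest exact refinement of $P$ is the simplest example-keeping model of the concrete system that retains the distinctions made by $P$.

**Definition 2.1.** $\mathrm{opt}(P)\triangleq\min\{|Q| : Q\preceq P,\ Q\text{ exact}\}-|P|$, where $\min\varnothing=\infty$. ∎

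This simplification problem is the same as the problem of optimal refinement.

**Theorem 2.2.** *Every run of the exactness loop from $P$ makes at least $\mathrm{opt}(P)$ splits. There is a heuristic under which every run makes exactly $\mathrm{opt}(P)$ splits.*

*Proof.* A split adds one block, which gives the first claim. For the second, we may assume that $\mathrm{opt}(P)$ is finite. Fix a smallest exact $Q\preceq P$. Suppose that $Q$ refines the current partition and that $\langle B_0,\dots,B_n\rangle$ fails at $k$.

No block of $Q$ contains both a dead-end state $s_k$ and a bad state $b$. Otherwise, take $s_0\to\dots\to s_k$ with $s_i\in B_i$, and $b\to t\in B_{k+1}$. Then $\langle Q(s_0),\dots,Q(s_k),Q(t)\rangle$ is an abstract path of $Q$. It is real by exactness, which contradicts $S_{k+1}=\varnothing$.

The heuristic can therefore split off the union of the $Q$-blocks that meet $S_k$. The partition $Q$ still refines the result, so at most $|Q|-|P|$ splits occur. ∎

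It remains to find how large $\mathrm{opt}(P)$ can be, whether it constrains the verification loop, and whether the optimal heuristic can be computed.

## 3 The Size of Exact Abstractions

We construct a graph whose vertices are tuples of registers. Each register except the last encodes a claim about one bit of the *next* register of a neighbor. Complementing a register does not change the claim that it encodes. This lets a vertex make any claims it needs while also satisfying the claims made about it.

Fix $h\ge1$ and $n_1\ge5$, and let $n_{t+1}\triangleq2^{n_t-2}$. Write $[m]\triangleq\{0,\dots,m-1\}$, and define
$$D_0\triangleq[n_1]\times\{0,1\},\qquad D_t\triangleq\{0,1\}^{n_t}\quad(1\le t\le h),\qquad V\triangleq D_0\times\dots\times D_h .$$
For $t<h$, each $u\in D_t$ encodes a *claim* $(\iota(u),\beta(u))\in[n_{t+1}]\times\{0,1\}$. For $t=0$ the claim is $u$ itself. For $t\ge1$, take whichever of $u$ and its bitwise complement starts with $0$. Its second bit is $\beta(u)$, and its remaining $n_t-2$ bits give $\iota(u)$ in binary. Every claim is encoded by some $u$.

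Two vertices are adjacent when all their claims about each other are true:
$$x\sim y\quad\text{iff}\quad y_{t+1}[\iota(x_t)]=\beta(x_t)\ \text{ and }\ x_{t+1}[\iota(y_t)]=\beta(y_t)\quad\text{for all }t<h .$$
This relation is symmetric. Let $f(X)\triangleq\{y\mid\exists x\in X.\ x\sim y\}$. For $t<h$, $i\in[n_{t+1}]$ and $b\in\{0,1\}$, let
$$\mathrm{Claim}_t(i,b)\triangleq\{x\mid\iota(x_t)=i,\ \beta(x_t)=b\},\qquad \mathrm{Bit}_{t+1}(i,b)\triangleq\{y\mid y_{t+1}[i]=b\}.$$
The $2n_1$ sets $\mathrm{Claim}_0(i,b)$ partition $V$, and we call them *labels*. Since $n_{t+1}-3=2\cdot2^{n_t-3}-3\ge2^{n_t-3}$, we have
$$|V|\ \ge\ 2n_1\cdot 2^{n_h}\ \ge\ 2n_1\cdot\exp_h(n_1-3).\tag{1}$$

**Lemma 3.1.** *$f(\mathrm{Claim}_t(i,b))=\mathrm{Bit}_{t+1}(i,b)$. In particular, every vertex has a neighbor, and any two labels are joined by an edge.*

*Proof.* The inclusion $\subseteq$ holds by the definition of $\sim$.

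For $\supseteq$, let $y_{t+1}[i]=b$. Choose indices $i_s\in[n_{s+1}]$ for all $s<h$, with $i_t=i$. For $s<h$, let $x_s$ encode the claim $(i_s,y_{s+1}[i_s])$, and let $x_h$ be arbitrary. All claims of $x$ about $y$ are now true. For each $s=1,\dots,h$, complement $x_s$ if necessary to obtain $x_s[\iota(y_{s-1})]=\beta(y_{s-1})$. The claims of $x$ are unchanged, so $x\sim y$ and $x\in\mathrm{Claim}_t(i,b)$.

The last assertions follow because every vertex lies in some set $\mathrm{Bit}_1(i,b)$, and each such set meets every label. ∎

The key lemma is best stated for abstract domains. Consider the straight-line program that applies $f$ a total of $2h$ times, with a domain $A_p$ and closure $\mu_p$ at each program point $p=0,\dots,2h$. We say that *b.c.a.'s compose at $p$* when
$$\mu_{p+1}\,f\,\mu_p\,f(X)=\mu_{p+1}\,f\,f(X)\qquad\text{for all }X\in A_{p-1}.\tag{2}$$

**Lemma 3.2.** *Suppose that every $A_p$ is disjunctive and contains the labels, and that b.c.a.'s compose at every $p$ with $0<p<2h$. Then $A_h=\wp(V)$.*

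*Proof.* We prove the following by induction on $t\le h$. If $t\le p\le2h-t$, then $A_p$ contains all sets $\mathrm{Bit}_t(i,b)$ (when $t\ge1$) and all sets $\mathrm{Claim}_t(i,b)$ (when $t<h$). For $t=0$ this is the hypothesis on labels.

Let $t<h$ and $t+1\le p\le2h-t-1$. Fix $(i,b)$ and put
$$X\triangleq\mathrm{Claim}_t(i,b),\qquad X'\triangleq\mathrm{Claim}_t(i,1-b),\qquad Z\triangleq V\smallsetminus X'.$$
By induction $X\in A_{p-1}$. Also $Z\in A_{p+1}$, since $Z$ is a union of sets $\mathrm{Claim}_t(\cdot,\cdot)$. By Lemma 3.1, the sets $f(X)$ and $f(X')$ are complementary. Together with the symmetry of $\sim$, this gives, for every $Y\subseteq V$,
$$f(Y)\subseteq Z\iff Y\cap f(X')=\varnothing\iff Y\subseteq f(X).\tag{3}$$
Taking $Y=f(X)$ in (3) gives $ff(X)\subseteq Z$, and hence $\mu_{p+1}ff(X)\subseteq Z$. By (2), $f(\mu_pf(X))\subseteq Z$. By (3) again, $\mu_pf(X)\subseteq f(X)$. Therefore $\mathrm{Bit}_{t+1}(i,b)=f(X)$ belongs to $A_p$.

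When $t+1<h$, each set $\mathrm{Claim}_{t+1}(\cdot,\cdot)$ is a union of intersections of sets $\mathrm{Bit}_{t+1}(\cdot,\cdot)$, so it also belongs to $A_p$. This completes the induction.

Thus $A_h$ contains the labels and all sets $\mathrm{Bit}_t(i,b)$ for $1\le t\le h$. It therefore contains all singletons, and hence all sets. ∎

A system is *layered of depth $n$* if its states are divided into layers $0,\dots,n$ and every transition goes from one layer to the next. Consider partitions of such systems that divide each layer into at most $c$ blocks. Let $W(c,n)$ be the least number such that each of these partitions has an exact refinement with at most $W(c,n)$ blocks per layer.

**Theorem 3.3.** *For $c\ge10$, $n\ge2$ and $h=\lfloor n/2\rfloor$,*
$$\exp_h(\lfloor c/2\rfloor-3)\ \le\ W(c,n)\ \le\ \exp_h(2c).$$
*The lower bound is witnessed by a finite system. The upper bound holds for infinite systems too.*

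*Proof.* *Lower bound.* Take $n_1=\lfloor c/2\rfloor$. Let each layer be a copy of $V$, partitioned into labels, and let $\sim$ give the transitions between consecutive layers. Given a refinement $Q$, let $A_p$ consist of the unions of its blocks in layer $p$.

The left side of (2) is the union of the blocks that end an abstract path of length $2$ starting inside $X$. The right side is the union of the blocks that end a real such path. So Lemma 3.2 gives:

> $(\ast)$ If $Q$ has no spurious path of length $2$ within layers $0,\dots,2h$, then all its blocks in layer $h$ are singletons.

The lower bound follows from (1).

*Upper bound.* Given $P$, define $Q\preceq P$ from both ends. On layers $0$ and $n$ it agrees with $P$.

- For $p=1,\dots,h$ in turn, two states of layer $p$ share a $Q$-block if they share a $P$-block and have predecessors in the same $Q$-blocks.
- For $p=n-1,\dots,h+1$ in turn, do the same with successors.

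Let $\langle B,B'\rangle$ be an abstract path of $Q$. If $B'$ lies in a layer $\le h$, every state of $B'$ has a predecessor in $B$. If $B$ lies in a layer $\ge h+1$, every state of $B$ has a successor in $B'$.

An abstract path that crosses from layer $h$ to layer $h+1$ is therefore real: choose a concrete transition for that step, and extend it in both directions. A path that ends in a layer $\le h$ is realized backwards from any state of its last block. A path that starts in a layer $\ge h+1$ is realized forwards from any state of its first block. Hence $Q$ is exact.

Since $n-(h+1)\le h$, each layer has at most $m_h$ blocks, where
$$m_0\triangleq c,\qquad m_{t+1}\triangleq c\,2^{m_t}.\tag{4}$$
From $m_{t+1}+c\le2c\,2^{m_t}\le2^{m_t+c}$ we obtain $m_t+c\le\exp_t(2c)$. ∎

**Remark 3.4.** The relation $\sim$ is a conjunction of $2h$ bit look-ups. So, for states of $N$ bits, a simple transition relation of depth $O(\log^*N)$ can already rule out all merging in the middle layer. Unbounded branching is necessary for the tower. If each state has at most $d$ successors, using the successor construction on all layers gives $m_{t+1}\le c(m_t+1)^d$, which is at most doubly exponential for fixed $d$. ∎

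Lemma 3.2 also shows what it costs to make an analysis compositional.

**Corollary 3.5.** *Let $n_1=5$, and consider domains $A_0,\dots,A_{2h}$ that contain the ten labels and whose b.c.a.'s of $f$ compose at every inner point. If they are all disjunctive, then $A_h$ has at least $\exp_h(2)$ atoms. Without disjunctivity, each $A_p$ can be generated under intersection by at most $10(2h+1)$ sets.*

*Proof.* The first claim follows from Lemma 3.2 and (1). For the second we use the complete shell construction of [6]. Let $w(Z)\triangleq\{y\mid f(\{y\})\subseteq Z\}$. Generate $A_{2h}$ by the labels. Generate $A_p$ by the labels and the $w$-images of the generators of $A_{p+1}$.

Since $w$ preserves intersections, it maps $A_{p+1}$ into $A_p$. For $Z=\mu_{p+1}ff(X)$ we have $f(X)\subseteq w(Z)\in A_p$, so $f\mu_pf(X)\subseteq Z$. This yields (2). ∎

## 4 Keeping Examples in the CEGAR Loop

The verification loop does not aim at exactness. However, it only splits the block where a counterexample first fails, so a spurious prefix can hide the block that matters. The next theorem uses this to force exactness on a prefix, and adds a gadget that prevents simplifications from discarding the labels.

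**Theorem 4.1.** *For every $h\ge1$ there are a finite acyclic system in which $E$ is unreachable from $I$, an initial partition with $40h+21$ blocks, and a rule for choosing among shortest counterexamples, with the following property. Under every heuristic, and with arbitrary example-keeping simplifications before and after each split, the verification loop makes at least $\exp_h(2)$ splits on counterexamples of length $2h+2$.*

*Proof.* Start from the layered system in the lower bound of Theorem 3.3, with $n_1=5$ and layers $0,\dots,2h$. List its $K=10(2h+1)$ label blocks as $C_1,\dots,C_K$, in nondecreasing order of layer. Add the following states and transitions.

- States $g,g',\mathit{err}$, with a transition from every state of layer $2h$ to $g$, and $g'\to\mathit{err}$.
- For each $j<K$, a state $z_j$, with transitions from every state of $C_j$ to $z_j$ and from $z_j$ to every state of $C_{j+1}$.

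Let $I$ be layer $0$, let $E=\{\mathit{err}\}$, and put $G=\{g,g'\}$. Since $g'$ has no predecessor, $E$ is unreachable. The initial partition $P_0$ has the $2K+1=40h+21$ blocks
$$C_1,\ \{z_1\},\ C_2,\ \dots,\ \{z_{K-1}\},\ C_K,\ G,\ E.$$
Give their states the *ranks* $0,\dots,2K$, in this order. Every transition increases the rank, so the system is acyclic.

*Step 1: while $g$ and $g'$ share a block, the current partition $P$ refines $P_0$.* Every abstract path of $P_0$ has length at most $2K$. Refinements preserve this bound. So do example-keeping simplifications, because each of their paths is the abstraction of an earlier one.

The block of a state $s$ of rank $r$ occurs at position $r$ of an abstract path of $P$ of length $2K$. To see this, choose one state of each rank, including $s$, and take their blocks. This is an abstract path because $P(g)=P(g')$. If states of ranks $r>r'$ shared a block, joining their two paths would give a path of length $r+(2K-r')>2K$. Hence $P\preceq P_0$.

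*Step 2: the choice of counterexample.* Suppose that $g$ and $g'$ share a block, and that some block in layer $h$ is not a singleton. By Step 1 and $(\ast)$, there is a spurious path $\langle B_{p-1},B_p,B_{p+1}\rangle$ through three consecutive layers. Every vertex of $V$ has a neighbor, so this path extends to a counterexample
$$\pi=\langle B_0,\dots,B_{2h},G,E\rangle$$
with $B_i$ in layer $i$.

The path $\pi$ is a shortest counterexample. Indeed, assign to $z_j$ the layer number of $C_j$, and assign $2h+1$ to $G$ and $2h+2$ to $E$. These numbers are constant on blocks, and no transition raises them by more than one. The rule returns $\pi$. It fails at a position at most $p<2h$, so the split leaves $g$ and $g'$ together.

*Step 3: counting.* By induction, Step 2 applies until all blocks in layer $h$ are singletons. That layer starts with $10$ blocks. A split adds at most one, and a simplification adds none. By (1), at least $|V|-10\ge\exp_h(2)$ splits occur. ∎

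The states $z_j$ serve only to obstruct simplification. Without them, the correctness kernel gives a speed-up that no heuristic can match.

**Corollary 4.2.** *For every $h\ge1$ there are a finite acyclic system with $E$ unreachable and a partition $P$ with $20h+12$ blocks, such that the verification loop without simplifications behaves as follows. From $P_{\mathcal K}$ it stops after one split. From $P$, with an adversarial choice among shortest counterexamples, it makes at least $\exp_h(2)$ splits under every heuristic.*

*Proof.* Delete the states $z_j$. Without simplifications, the conclusion of Step 1 is automatic, and Steps 2 and 3 are unchanged.

By Lemma 3.1, all labels in a layer have the same abstract predecessors and successors. So the blocks of $P_{\mathcal K}$ are the layers, $G$ and $E$. Its only counterexample fails at $G$, and separating $g$ from $g'$ leaves no counterexample. ∎

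For the basic heuristic, a tower of linear height is also an upper bound, on every system.

**Theorem 4.3.** *With the basic heuristic and no simplifications, the verification loop from $P_0$ makes at most $\exp_\ell(2|P_0|)$ splits on counterexamples of length at most $\ell$.*

*Proof.* Let $\mathcal B_0$ be the Boolean algebra generated by $P_0$. Let $\mathcal B_{j+1}$ be generated by $P_0$ and the sets $\mathrm{post}(X)$ with $X\in\mathcal B_j$. These algebras increase with $j$. Since $\mathrm{post}$ preserves unions, $\mathcal B_j$ has at most $m_j$ atoms, where $m_j$ is given by (4) with $c=|P_0|$.

Abstract distances never decrease under refinement, so the splits in question form an initial segment of the run. We claim that, throughout this segment, a block at abstract distance $j$ from $I$ belongs to $\mathcal B_{\min(j,\ell)}$. This holds initially.

The block at position $j$ of a shortest counterexample has distance $j$, so $S_j\in\mathcal B_j$ by induction on $j$. If the failure is at $k$, both new blocks $S_k$ and $B_k\smallsetminus S_k$ belong to $\mathcal B_k$ and have distance at least $k$. The claim is therefore preserved. Hence the partition has at most $m_\ell\le\exp_\ell(2|P_0|)$ blocks during the segment. ∎

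## 5 Distance Kernels

The correctness kernel preserves the abstract predecessor and successor functions. For verification it is enough to preserve the iterates of the forward and backward reachability computations.

Let $d_P(s)$ be the least length of an abstract path from $I$ to $P(s)$. Let $e_P(s)$ be the least length of one from $P(s)$ to $E$. Either may be $\infty$. The *distance kernel* $P_{\mathcal D}$ puts two states in the same block when they have the same pair $(d_P,e_P)$. Clearly $P\preceq P_{\mathcal D}$, and $I$ and $E$ remain unions of blocks.

**Lemma 5.1.** *$P_{\mathcal D}$ is the coarsest partition having the same functions $d$ and $e$ as $P$. If $P$ has a counterexample, then $P_{\mathcal D}$ has exactly one shortest counterexample, and it is the abstraction of every shortest counterexample of $P$.*

*Proof.* Merging cannot increase distances, so $d_{P_{\mathcal D}}\le d_P$. Conversely, $d_P$ vanishes on $I$, is constant on the blocks of $P_{\mathcal D}$, and grows by at most one along a transition. Hence $d_P\le d_{P_{\mathcal D}}$. The argument for $e$ is symmetric. Any partition with the same two functions has them constant on its blocks, and so refines $P_{\mathcal D}$.

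In both partitions the shortest counterexamples have length $L=\min_s(d_P(s)+e_P(s))$. The block at position $i$ of such a path has distances $(i,L-i)$, and $P_{\mathcal D}$ has only one block with these distances. ∎

Thus $P_{\mathcal D}$ keeps the shortest examples: if its shortest counterexample is spurious, then so are all shortest counterexamples of $P$. It may introduce other spurious paths.

**Theorem 5.2.** *Suppose that the verification loop replaces $P$ by $P_{\mathcal D}$ before each call to the model checker. Then, for every system, initial partition and heuristic, it makes at most $\ell(\ell-1)/2$ splits on counterexamples of length at most $\ell$.*

*Proof.* Let the current counterexample $\langle R_0,\dots,R_L\rangle$ fail at $k$, with simulation sets $S_i$. Let $P'$ be the partition after the split. Neither splits nor distance kernels decrease $d$ or $e$, so the next counterexample, if there is one, has length at least $L$. Suppose that it has length $L$, and write it as $\langle R'_0,\dots,R'_L\rangle$, with simulation sets $S'_i$.

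Before the split, a state of $R'_i$ had $d\le i$, $e\le L-i$ and $d+e\ge L$. Hence $R'_i\subseteq R_i$, and so $S'_i\subseteq S_i$, for all $i$.

Let $B\subseteq R'_k$ be a block of $P'$. It has an abstract successor at distance $L-k-1$ from $E$. This successor lies in $R'_{k+1}\subseteq R_{k+1}$, so $B$ contains a bad state. Therefore $R'_k$ is the half of $R_k$ that received the bad states, and it is disjoint from $S_k$. It follows that $S'_k\subseteq S_k\cap R'_k=\varnothing$, so the new counterexample fails before position $k$.

While the length stays equal to $L$, the failure position thus decreases strictly within $\{1,\dots,L-1\}$. Summing $L-1$ over $L\le\ell$ gives the bound. ∎

In particular, if an error is reachable in $\ell$ steps, a real counterexample is found within $\ell(\ell-1)/2$ splits. On the system of Theorem 4.1, the distance kernel merges each layer and one split proves safety. The theorem does not promise termination on infinite safe systems, where the counterexamples may grow forever.

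## 6 Placing Irrelevant States

We return to the exactness loop and to the optimal heuristic of Theorem 2.2.

A *pattern* $M$ is a directed graph with initial and final vertices, in which each vertex either carries a letter, $0$ or $1$, or is *free*. A *coloring* $\chi$ gives letters to the free vertices. It is *good* if every nonempty binary word is then spelled by a path from an initial vertex to a final vertex.

Let $J$ be either a singleton $\{N\}$ or the set of powers of $2$. We build a system with a partition $P$ into six blocks:

- four singletons, for states $\mathit{in},\mathit{out},l,r$;
- a block $U$, containing the vertices of $M$ and four new vertices $o_0,o_1,o'_0,o'_1$ that carry their subscripts as letters;
- a block $A$, containing a state $a$ and a chain $a_1,a_2,\dots$, which stops at $a_N$ when $J=\{N\}$.

The transitions are the edges of $M$ and the following, for all $b,b'\in\{0,1\}$:

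- $\mathit{in}\to v$ for initial $v$, $\ v\to a$ for final $v$, $\ a\to a$, and $a\to\mathit{out}$;
- $\mathit{in}\to o_b$, $\ o_b\to o_{b'}$, $\ o_b\to a_1$, $\ a_j\to a_{j+1}$ along the chain, and $a_j\to\mathit{out}$ for $j\in J$;
- $o'_b\to o'_{b'}$ and $o'_b\to a$;
- $l\to v$ for each non-free $v\in U$ with letter $0$, and $v\to r$ for each non-free $v\in U$ with letter $1$.

The path $\langle[l],U,[r]\rangle$ is spurious, and its irrelevant states are exactly the free vertices. Its possible splits are thus the partitions $P_\chi$ that divide $U$ into $U_0$ and $U_1$ according to the letters given by a coloring $\chi$. We write paths of $P_\chi$ as words, with $0$ and $1$ standing for $U_0$ and $U_1$.

**Lemma 6.1.**

1. *If $\chi$ is good, then $P_\chi$ is exact.*
2. *If $\chi$ is not good, then any exact refinement of $P_\chi$ puts all the $a_j$ in different blocks.*
3. *Every exact refinement of $P$ refines some $P_\chi$.*

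*Proof.* (1) Every path of $P_\chi$ is a subpath of one of the form $x\,u\,r$ or $x\,u\,A^j\,\mathit{out}$, where $x\in\{\mathit{in},l\}$, $u\in\{0,1\}^+$ and $j\ge1$. Here $u$ starts with $0$ if it follows $l$, and ends with $1$ if it precedes $r$.

Paths of the first form are realized through $o_0,o_1$. Paths $l\,u\,A^j\,\mathit{out}$ are realized through $o'_0,o'_1$ and $a$. Since $\chi$ is good, paths $\mathit{in}\,u\,A^j\,\mathit{out}$ are realized through $M$ and $a$.

(2) Let $u$ be a nonempty word that $M$ does not spell. Then $\mathit{in}\,u\,A^j\,\mathit{out}$ is real if and only if $j\in J$. Suppose that $a_p$ and $a_q$, with $p<q$, share a block of $Q\preceq P_\chi$. Choose $j\in J$ with $j\ge q$ and $j-(q-p)\notin J$; this is possible for both kinds of $J$.

Take the concrete path that realizes $\mathit{in}\,u\,A^j\,\mathit{out}$, abstract it in $Q$, and remove the loop between $a_p$ and $a_q$. The result is a path of $Q$ whose abstraction is $\mathit{in}\,u\,A^{j-(q-p)}\,\mathit{out}$, so it is spurious.

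(3) No block $B$ of an exact refinement contains non-free vertices of both letters, since $\langle[l],B,[r]\rangle$ would be spurious. Color a free vertex $1$ if its block contains a non-free vertex with letter $1$, and $0$ otherwise. ∎

Call a system with a partition *computable* if its states are natural numbers and its state set, transitions and blocks are decidable.

**Theorem 6.2.** *Fix $0<\varepsilon<1$. The following hold already for initial partitions $P$ with six blocks.*

1. *For explicit finite systems, it is PSPACE-hard to distinguish $\mathrm{opt}(P)=1$ from $\mathrm{opt}(P)\ge(1-\varepsilon)|\Sigma|$.*
2. *For explicit finite systems, it is PSPACE-hard to choose the better split of a path with a single irrelevant state. This holds under the promise that one choice is exact, while after the other the exactness loop needs at least $(1-\varepsilon)|\Sigma|$ more splits.*
3. *For computable systems, deciding whether $\mathrm{opt}(P)$ is finite is $\Sigma^1_1$-complete. There is a computable system with $\mathrm{opt}(P)=1$ in which every exact refinement of $P$ has a non-hyperarithmetical block.*

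*Proof.* (1) It is PSPACE-complete to decide whether a nondeterministic finite automaton accepts all nonempty binary words [13]. Turn the automaton into a pattern $M$ without free vertices, with one vertex per transition. Take $J=\{N\}$ with $N=\lceil(|M|+16)/\varepsilon\rceil$, so that $|\Sigma|=N+|M|+9$ and $N-7\ge(1-\varepsilon)|\Sigma|$. Lemma 6.1 gives the gap.

(2) PSPACE is closed under complement. From an instance of a PSPACE-complete problem we can thus build patterns $M_1$ and $M_0$ without free vertices, such that $M_1$ spells all nonempty words exactly on yes-instances, and $M_0$ exactly on no-instances.

Add vertices $v_0,v_1$ with letters $0,1$, and a free vertex $v$. Connect $v_b$ to the initial vertices of $M_b$, and connect $v$ to the initial vertices of a pattern that spells every nonempty word. Make $v_0,v_1,v$ final, and make them the only initial vertices. A coloring $\chi$ is good if and only if $M_{1-\chi(v)}$ spells every nonempty word. Choose $N$ as in (1) and apply Lemma 6.1.

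(3) Exactness is an arithmetical property of a finite partition, so the problem is in $\Sigma^1_1$. We use two classical facts [14, Chapter 16]. Having an infinite branch is $\Sigma^1_1$-complete for computable trees $T\subseteq\mathbb N^{<\omega}$. Moreover, some computable tree has an infinite branch but no hyperarithmetical one.

Given a nonempty such tree, number the finite sequences computably by the even integers $\ge4$. The nodes of $T$ are the free vertices of $M$. Let $\sigma\in T$ have number $j$, and let $p$ be the number of its parent, with $p=2$ for the root. Attach two paths from an initial to a final vertex, spelling
$$0^{j-1}\,\sigma\,1^{j}\qquad\text{and}\qquad0^{p}\,\sigma\,1^{p-1},$$
in which all vertices other than $\sigma$ are new. Call the word $0^j1^j$ *special* if $j=2$ or $j$ is the number of a node of $T$. For each nonempty word that is not special, add a separate path spelling it. The pattern is computable.

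A path that switches at $\sigma$ between the two attached paths spells a word of odd length, which is not special. Hence $0^21^2$ is spelled exactly when the root has color $1$. The special word of a node $\sigma$ is spelled exactly when $\sigma$ has color $0$ or one of its children has color $1$.

So every good coloring computes an infinite branch. Conversely, giving color $1$ to exactly the nodes of an infinite branch yields a good coloring.

Let $J$ be the set of powers of $2$. By Lemma 6.1, $\mathrm{opt}(P)=1$ if $T$ has an infinite branch, and $\mathrm{opt}(P)=\infty$ otherwise. Furthermore, every exact refinement refines $P_\chi$ for some good $\chi$. Then $U_1$ is a finite union of its blocks and computes a branch. The two facts above complete the proof. ∎

## 7 Consequences for Predicate Abstraction

Predicate abstraction may cut many blocks at once. If the loop still tests one sequence of abstract states at a time, even arbitrary refinements do not avoid a large abstraction.

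**Corollary 7.1.** *For every $h\ge1$ there is a finite acyclic system with $40h+21$ initial blocks and an error reachable in $2h+2$ steps, with the following property. After any sequence of refinements and example-keeping simplifications, a partition with fewer than $\exp_h(2)$ blocks has a spurious shortest counterexample. Hence an adversarial model checker can withhold a real counterexample until at least $\exp_{h-1}(2)$ predicates are in use.*

*Proof.* In the system of Theorem 4.1, delete $g'$ and add $g\to\mathit{err}$. Steps 1 and 2 now hold without the condition on $g$ and $g'$. Finally, $k$ predicates define at most $2^k$ blocks. ∎

For strongest-postcondition predicates, no adversary is needed. Consider the refinement that, after a failure at $k$, cuts *every* block by the predicate $\mathrm{post}(S_{k-1})$. This predicate separates dead-end states from bad ones.

**Theorem 7.2.** *For every $h\ge1$ there is a finite acyclic system with $h+3$ initial blocks on which this refinement, without simplifications, takes at least $\exp_{h-1}(1)$ iterations under every choice of shortest counterexamples.*

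*Proof.* Let $I=V_0$ have two states. For $k<h$, let $V_{k+1}$ consist of the nonempty subsets of $V_k$, with $x\to y$ when $x\in y$. Add states $g_1,\dots,g_h$ without predecessors, each with a transition to $\mathit{err}$. The initial blocks are the two singletons of $V_0$, the sets $V_k\cup\{g_k\}$ for $1\le k\le h$, and $E=\{\mathit{err}\}$.

Suppose that all blocks in the layers before $k$ are singletons. Suppose also that $V_k\cup\{g_k\}$ has been cut by exactly the predicates $\mathrm{post}(\{x\})$ for $x$ in some $X\subsetneq V_{k-1}$. This holds initially with $k=1$ and $X=\varnothing$.

The block of $g_k$ has an incoming transition from $x\in V_{k-1}$ if and only if $x\notin X$. Every shortest counterexample therefore follows a concrete path to some $x\notin X$, enters the block of $g_k$, and fails there. The refinement adds $x$ to $X$ and affects no other layer. Once $X=V_{k-1}$, layer $k$ consists of singletons, and the process moves to layer $k+1$.

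There are thus $\sum_{k<h}|V_k|$ iterations. From $|V_{k+1}|=2^{|V_k|}-1$ we get $|V_k|-1\ge\exp_k(1)$ by induction. ∎

## 8 Related and Future Work

Example-keeping simplification and correctness kernels are due to Giacobazzi and Ranzato [4]. Clarke et al. [3] proved that finding the coarsest refinement for one split is NP-hard when abstractions are defined componentwise. Tian and Duan [15] observed that the placement of irrelevant states affects later iterations, and Manevich et al. [11] studied refinements that are optimal for a given counterexample. In planning, Zilles and Holte [17] proved hardness results for abstractions that avoid spurious states. We know of no earlier non-elementary lower bound for the size of exact refinements or for the loop of [3].

Giacobazzi and Ranzato [5] later showed that the best possible analysis of a program cannot in general be reached by minimally refining or simplifying the domain. Corollary 3.5 adds a quantitative obstruction for disjunctive domains.

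Several ingredients come from elsewhere. The upper bound of Theorem 3.3 uses Ball's observation that backward must-transitions, one may-transition and forward must-transitions together form a real path [1, 2]. The lower bound follows the general plan of Gowers' construction for the regularity lemma [7], in which each level of a partition forces an exponentially finer one. Our graph and forcing argument are different. The gap in Section 6 uses the standard device of hiding a hard language behind a universality question, as in Gramlich and Schnitger [8].

Merging abstract states with equal forward and backward distances is used in planning by Helmert, Haslum and Hoffmann [10]. Treating all counterexamples of a given length together goes back to McMillan and Amla [12] and Wang et al. [16]. Section 5 claims no novelty for these operations. Its purpose is the bound for arbitrary heuristics, which together with Theorem 4.1 gives the separation.

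The adversarial choice in Theorem 4.1 is essential for that system: a counterexample that is real up to $g$ ends the loop at once. The theorem therefore does not cover algorithms that select counterexamples using concrete executions, such as Synergy [9], or that test a control-flow path instead of a sequence of abstract states. Two questions remain open. The first is whether the basic heuristic can need non-elementarily many splits when shortest counterexamples are drawn uniformly at random. The second is its exact worst-case tower height, which Theorems 4.1 and 4.3 place between $\ell/2-O(1)$ and $\ell+O(\log^*\ell)$ for $O(\ell)$ initial blocks.
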